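# Many Concepts versus One in Differentially Private PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every finite concept class and every $k$, the sample complexity of learning $k$ concepts at once under approximate differential privacy, up to polylogarithmic factors. This answers the direct-sum question of Bun, Nissim and Stemmer class by class. The answer is a new parameter, the *chain dimension*, which depends on how many small steps it takes to walk between two distant concepts. We also show that every privately learnable class with finitely many labels can be learned for all $k$ with a single sample size. Our learner builds on the coordinate-wise reduction of Bun, Gaboardi and Sivakumar, and uses online learners to decide which coordinates see each example.

**Contents.** 1 Introduction · 2 Background · 3 Main Results · 4 Chain Dimension · 5 Proof of Theorem 3.1 · 6 Tightness of Theorem 3.1 · 7 Reverse Direction · 8 Unboundedly Many Concepts

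## 1 Introduction

A record in a sensitive dataset often carries many labels. In *multi-learning*, each example $x\in\mathcal X$ is labeled by $k$ unknown concepts from a class $C$, and all $k$ must be learned. Without privacy this takes essentially no more examples than learning one concept. Bun, Nissim and Stemmer [BNS16] asked what it takes under differential privacy [DMNS06]. This is the direct-sum problem for private learning.

They gave a general learner with sample complexity $\tilde O(\sqrt k\,\mathrm{VC}(C)+\sqrt{\log|\mathcal X|}\log|C|)$. They also showed that every nontrivial class needs $\tilde\Omega(\sqrt k)$ examples in the agnostic model, and $\Omega(k)$ under pure privacy.

In the remaining case, realizable learning with approximate privacy, the answer depends on the class. They proved that thresholds on a large domain need $\tilde\Omega(k^{1/3})$ examples. In contrast, point functions, and parities under the uniform distribution, need no dependence on $k$. We know of no published result that determines the cost for a general class. This leads to our question: *Which property of a class determines the cost of privately learning $k$ of its concepts?*

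Let $\tau_C(m)$ be the fewest steps in which one can walk inside $C$ between two concepts at distance $1$, using steps of length at most $1/m$. Distance is the probability of disagreement, under a distribution that we may choose. The *chain dimension* $\mathrm{CD}(C,k)$ is the largest $m$ with $m\,\tau_C(m)^2\le k$.

**Theorem 1.1 (Informal).** For every class $C\subseteq\mathcal Y^{\mathcal X}$ with $\mathcal X,\mathcal Y$ finite, and every $k$, the sample complexity of privately learning $k$ concepts from $C$ is $\mathrm{CD}(C,k)$, up to factors polylogarithmic in $|\mathcal X|,|\mathcal Y|,|C|,k$ and $1/\delta$.

### 1.1 Bounded vs. Growing Sample Complexity

One concept is privately learnable exactly when the Littlestone dimension is finite [ALMM19, BLM20, JKT20]. Polynomial bounds are due to Ghazi et al. [GGKM21] for binary labels and to Bun, Gaboardi and Sivakumar [BGS21] for finitely many labels. Moran and Yan [MY26] recently obtained a nearly linear binary bound. Composing these learners gives bounds that tend to infinity with $k$. We show that, for a fixed class, the true cost stays bounded.

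**Theorem 1.2 (Informal).** Every class with finite Littlestone dimension and finitely many labels can be privately multi-learned with a sample size independent of $k$.

The limiting cost is governed by $\kappa(C)=\sup_k\mathrm{CD}(C,k)$, which separates familiar classes over $\{0,1\}^v$. Conjunctions and parities can be learned with $\mathrm{poly}(v)$ examples for all $k$ and all distributions, while decision lists eventually need $\Omega(2^v)$. The limit does not determine the whole curve: for every $p$, there are classes whose cost still grows by a polynomial factor after $k$ passes the $p$-th power of the limiting cost.

Our bounds ignore running time and say nothing new for $k=1$. On infinite domains our lower bound holds for each $k$, but our upper bound concerns only the limit.

### 1.2 Techniques

Bun, Gaboardi and Sivakumar [BGS21] split a multi-valued label into coordinates, and use online learnability to pass between a class and its coordinates. Their private learner gives each example to one coordinate. Their online learner runs one algorithm per coordinate, so the mistake bounds add.

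We regard the $k$ concepts as one multi-valued concept and let the second construction drive the first. If $C$ has Littlestone dimension $d$, the $k$ online learners make about $kd$ mistakes in total. A typical example, out of $n$, is therefore needed by only $kd/n$ of them. We enforce this in the worst case by passing each example to the learners that err on it at a noisy, load-dependent rate. The analysis is in the spirit of joint privacy [KPRU14] and individual charging [KMS21, CL23].

Next we privately estimate distances between concepts and apply the exponential mechanism [MT07] to each coordinate, as in [BNS16]. Our estimates have relative error [GGK+25], and our score is path length in the graph of nearby concepts (compare [AD20]). An example then moves about $k/n$ scores by one, while the scores tolerate noise of order $\tau_C$. Composition gives the condition $k\lesssim n\tau_C^2$.

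The lower bound generalizes the use of Boneh–Shaw codes [BS98] in [BNS16]. In a general chain, an example can change its label many times, and several examples can change together. We therefore do not trace an individual. We show that resampling one example barely changes our posterior belief about a typical coordinate. Ball's Markov type inequality [Bal92] lets us resample all the examples, and privacy then forces the posterior to be nearly flat.

For Theorem 1.2, the main combinatorial theorem of [BGS21] bounds the Littlestone dimension of the disagreement sets. This lets us estimate distances on infinite domains.

## 2 Background

Throughout, $\mathcal X$ and $C\subseteq\mathcal Y^{\mathcal X}$ are countable, $\mathcal Y$ is finite, and $|C|\ge2$. For a measure $\nu$, we write $\nu(f\ne g)$ for the mass of $\{x:f(x)\ne g(x)\}$. A dataset is identified with its counting measure.

**Differential privacy.** Random variables $a,a'$ are *$(\epsilon,\delta)$-indistinguishable* if $\Pr[a\in O]\le e^\epsilon\Pr[a'\in O]+\delta$ for all events $O$, and vice versa. An algorithm is *$(\epsilon,\delta)$-private* if its outputs on any two datasets that differ in one example (*neighbors*) are $(\epsilon,\delta)$-indistinguishable. We use post-processing, basic composition, the Laplace mechanism, and the following results.

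**Lemma 2.1 ([DRV10, BBG18]).**

1. Suppose $\lambda\ge1$ and $A\epsilon_0^2\le1/(8\lambda)$. Two product distributions with $A$ factors, whose corresponding factors are $(\epsilon_0,0)$-indistinguishable, are $(1,e^{-\lambda})$-indistinguishable.
2. For $\epsilon\le1$, running a $(4,\delta)$-private algorithm on $n$ examples chosen at random without replacement from $\lceil e^4n/\epsilon\rceil$ examples is $(\epsilon,\delta)$-private.

**Lemma 2.2 ([GGK+25, Theorem 3.1]).** Let $\mathcal F$ be a family of subsets of a finite set $\mathcal Z$. There is a $(1,\delta)$-private algorithm that maps $U\in\mathcal Z^n$ to a nonnegative measure $\nu$ such that, with probability at least $1-\beta$,
$$\tfrac12U(F)-\Lambda\le\nu(F)\le2U(F)+\Lambda\qquad\text{for all }F\in\mathcal F.$$
Here $\Lambda=\tilde O\big((\log n\log\frac1\delta)^{3/2}\sqrt{\log|\mathcal Z|}\log\frac{|\mathcal F|}\beta\big)$.

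### 2.1 Multi-Learning

**Definition 2.3 ([BNS16]).** An *$(\alpha,\beta)$-accurate $k$-learner* for $C$ receives $n$ examples $(x_u,c_1(x_u),\dots,c_k(x_u))$, with the $x_u$ drawn independently from $\mu$. It outputs $h_1,\dots,h_k:\mathcal X\to\mathcal Y$. For all $\mu$ and all $c_1,\dots,c_k\in C$, it must achieve $\max_j\mu(h_j\ne c_j)\le\alpha$ with probability at least $1-\beta$. It is *proper* if every $h_j$ lies in $C$.

Privacy is required on all datasets, realizable or not.

### 2.2 Multiclass Littlestone Dimension

Consider complete binary trees in which each internal node carries a point and its two outgoing edges carry distinct labels. The *Littlestone dimension* $\mathrm{MLD}(C)$ is the largest depth of such a tree whose every branch is realized by $C$. We set $\mathrm{MLD}(\emptyset)=-1$. This dimension equals the optimal deterministic mistake bound [DSBS15].

For nonempty $V\subseteq C$, the Standard Optimal Algorithm predicts a label $\mathrm{SOA}_V(x)=y$ that maximizes $\mathrm{MLD}(\{c\in V:c(x)=y\})$. Restricting $V$ to any other label lowers its dimension.

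**Theorem 2.4 ([BGS21, Theorem 1.3]).** Suppose a class has labels in $\{0,\dots,K\}$ and Littlestone dimension $d$. The binary class obtained by keeping one fixed bit of the label has Littlestone dimension at most $6d\ln(K+1)$.

The *dual* of a binary class exchanges points and concepts. If a class has finite Littlestone dimension, so does its dual [Bha21].

**Lemma 2.5 ([GGKM21, Corollary 1.2 and Section 6]).** Let $\mathcal F$ be a countable family of subsets of $\mathcal X$ with Littlestone dimension $d'$ and dual Littlestone dimension $d^*$. For some $n_0=\mathrm{poly}(d',d^*,1/\gamma,1/\epsilon,\log\frac1{\beta\delta})$, there is an $(\epsilon,\delta)$-private algorithm with the following guarantee. Given $U\in\mathcal X^{n_0}$, with probability at least $1-\beta$ it estimates $U(F)/n_0$ within $\gamma$ for all $F\in\mathcal F$.

## 3 Main Results

Let $d=\mathrm{MLD}(C)$ and $\alpha,\beta,\epsilon,\delta\in(0,1]$.

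### 3.1 Characterization for every number of concepts

**Theorem 3.1.** If $\mathcal X$ is finite, then $C$ has a proper, $(\epsilon,\delta)$-private, $(\alpha,\beta)$-accurate $k$-learner with sample complexity
$$\frac{\mathrm{CD}(C,k)}{\alpha\epsilon}\cdot\mathrm{poly}\Big(d,\ \log|\mathcal X||\mathcal Y|,\ \log\frac{2k}{\alpha\beta\delta}\Big).$$

**Theorem 3.2.** If $C$ has a $(1,\frac1{300n})$-private, $(\frac14,\frac14)$-accurate $k$-learner using $n$ examples, proper or not, then
$$n\ge\frac{\mathrm{CD}(C,k)}{10^6\ln^2(k+1)}.$$

Since $d\le\log_2|C|$, these two theorems give Theorem 1.1.

### 3.2 Sample complexity independent of the number of concepts

Let $\Delta(C)$ be the family of sets $\{f\ne g\}$ with $f,g\in C$. Let $d^*$ be its dual Littlestone dimension.

**Theorem 3.3.** If $d$ is finite, then $d^*$ is finite and $\kappa(C)<2^{d^*+1}$. Moreover, there is
$$n=\mathrm{poly}\big(\kappa(C),\ d\log|\mathcal Y|,\ d^*,\ 1/\alpha,\ 1/\epsilon,\ \log\tfrac2{\beta\delta}\big)$$
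such that, for every $k$, the class $C$ has a proper, $(\epsilon,\delta)$-private, $(\alpha,\beta)$-accurate $k$-learner using $n$ examples. Conversely, with the parameters of Theorem 3.2, any $n$ that works for all $k$ exceeds $\kappa(C)/1000$.

The label set must be finite: with infinitely many labels, a class of Littlestone dimension two need not be privately learnable even for $k=1$ [Sep26].

## 4 Chain Dimension

### 4.1 Definition

**Definition 4.1.** For an integer $m\ge1$, an *$m$-chain of length $T$* consists of concepts $c_0,\dots,c_T\in C$ and a distribution $\mu$ such that
$$\mu(c_0\ne c_T)=1\qquad\text{and}\qquad\mu(c_{t-1}\ne c_t)\le1/m\quad\text{for }1\le t\le T.$$
Let $\tau_C(m)$ be the least length of an $m$-chain, or $\infty$ if there is none. Define
$$\mathrm{CD}(C,k)=\max\{m:m\,\tau_C(m)^2\le k\},\qquad\kappa(C)=\sup\{m:\tau_C(m)<\infty\}.$$

### 4.2 Properties of Chain Dimension

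The function $\tau_C$ is nondecreasing and $\tau_C(1)=1$. The triangle inequality gives $\tau_C(m)\ge m$. Hence $1\le\mathrm{CD}(C,k)\le k^{1/3}$. Both of our learners use the definition through the next lemma.

**Lemma 4.2.** Let $\nu$ be a finite measure and let $r>0$. Suppose $c_0,\dots,c_T\in C$ satisfy $\nu(c_{t-1}\ne c_t)\le r$ for all $t$, and $T<\tau_C(m)$. Then $\nu(c_0\ne c_T)<mr$.

*Proof.* Otherwise, conditioning $\nu$ on $\{c_0\ne c_T\}$ gives an $m$-chain of length $T$. ∎

**Claim 4.3.** Over $\{0,1\}^v$, parities have $\kappa\le v$ and conjunctions have $\kappa\le2v+2$. Thresholds in lexicographic order, and decision lists, have $\tau_C(m)=m$ for all $m<2^v$.

*Proof.* Consider an $m$-chain of parities. The difference $c_T-c_0$ lies in the span of the differences $c_t-c_{t-1}$, so it is a sum of at most $v$ of them. Thus $1\le v/m$.

For conjunctions, view the concepts as sets. Each intersection $c_0\cap\dots\cap c_t$ is a subcube or empty, so it shrinks at most $v+1$ times as $t$ grows. Each time it loses only points of $c_{t-1}\setminus c_t$. Hence $\mu(c_0\setminus c_T)\le(v+1)/m$, and the same holds for $\mu(c_T\setminus c_0)$.

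Finally, $m+1$ consecutive thresholds form an $m$-chain, and every lexicographic threshold is a decision list. ∎

Here $d^*\le v$, so Theorem 3.3 gives the bounds for these classes stated in Section 1.1.

## 5 Proof of Theorem 3.1

Let $\mathcal H$ consist of the functions $\mathrm{SOA}_V$, where $V$ is the set of concepts consistent with a realizable list of at most $d$ labeled points. Then $\ln|\mathcal H|\le\ell:=\lceil d\ln(|\mathcal X||\mathcal Y|+1)\rceil$. Also $C\subseteq\mathcal H$, since at most $d$ counterexamples lead the algorithm to any given concept.

Let $\lambda$ be a positive integer. We apply Lemma 2.2 over $\mathcal X\cup\{\bot\}$ to the sets $\{f\ne g\}\subseteq\mathcal X$ with $f,g\in\mathcal H$, taking both failure parameters to be $e^{-\lambda}$. Let $\Lambda=\mathrm{poly}(\lambda,\ell)$ bound its additive error for all dataset sizes up to $e^\lambda$. Set
$$D=(3\lambda+1)(d+1),\quad L=2\cdot10^5\lambda^2D^3,\quad r=72\lambda L+4\Lambda,\quad\Gamma=320\lambda D(\ell+\lambda)^2,$$
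$$m=\mathrm{CD}(C,k)+\Gamma,\quad n=\Big\lceil\frac{(12r+512\Gamma D)m}\alpha\Big\rceil,\quad B=\Big\lceil\frac{64kD}{\alpha n}\Big\rceil,\quad T=\max\big\{m-1,\lfloor\sqrt{k/m}\rfloor\big\}.$$
Then $n\le\mathrm{CD}(C,k)\,\mathrm{poly}(\lambda,\ell)/\alpha$. We may therefore fix $\lambda=O(\log\frac{2k\ell}{\alpha\beta\delta})$ so that $10(n+k)De^{-\lambda}\le\min\{\beta,\delta\}$. In particular $n\le e^\lambda$. We have
$$T<\tau_C(m)\qquad\text{and}\qquad B\Gamma\le T^2.\tag{1}$$
The first inequality holds because $\tau_C(m)\ge m$ and $m\tau_C(m)^2>k$. For the second, $T^2\ge\max\{m^2/4,\,k/(4m)\}$, while $B\Gamma\le\Gamma+k/(8m)\le m^2/8+k/(8m)$.

For a dataset $S=((x_u,y_{u,1},\dots,y_{u,k}))_{u\le n}$, define
$$\mathrm{err}(S)=\max_j\min_{c\in C}|\{u:c(x_u)\ne y_{u,j}\}|.$$
This quantity differs by at most one between neighbors.

### 5.1 Routing Examples to Online Learners

Learner $j$ holds a set $V_j$, initially $C$, and predicts with $\mathrm{SOA}_{V_j}$. When *given* example $u$, it restricts $V_j$ to the concepts with $c(x_u)=y_{u,j}$. If this empties $V_j$, it restarts with $V_j=C$.

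The procedure $\mathsf{Route}(S)$ makes $D$ passes over the examples in order. At step $t$, on example $u$, it does the following.

1. Let $E_t$ be the set of learners that currently mislabel example $u$ and have never been given it. Put $w_t=|E_t|+BL$.
2. Draw $Z_t\sim\mathcal N(0,1)$. Put $g_t=\ln w_t+Z_t/\sqrt{5\lambda}$ and $p_t=\min\{1,Be^{-g_t}\}$.
3. Draw $\xi_{t,j}$ uniformly from $[0,1]$ for every $j$. Give example $u$ to each $j\in E_t$ with $\xi_{t,j}\le p_t$.

An example is *kept* if $p_t\ge1/(4L)$ at all of its steps. The output is $(U,f)$. Entry $u$ of $U$ is $x_u$ if example $u$ is kept, and $\bot$ otherwise. The function $f_j\in\mathcal H$ is learner $j$'s hypothesis during the first pass in which it is given nothing, or its final hypothesis if there is no such pass.

Suppose $\mathrm{err}(S)\le3\lambda$. Each restart consumes at most $d+1$ examples, and the best concept for that coordinate mislabels one of them. Hence *each learner is given fewer than $D$ examples*, whatever the rates $p_t$ are. In particular, it has a pass in which it is given nothing.

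**Claim 5.1.** Consider a finite sequence of trials, each of whose conditional success probability is determined by the past. Let $N$ be the number of successes and $\Sigma$ the sum of these probabilities. Each of the bounds $\Sigma\le2(N+\lambda)$ and $N\le2\Sigma+\lambda$ fails with probability at most $e^{-\lambda}$.

*Proof.* A Bernoulli variable $I$ with mean $p$ has $\mathbb Ee^{-I}\le e^{-p/2}$ and $\mathbb Ee^I\le e^{2p}$. So $e^{\Sigma/2-N}$ and $e^{N-2\Sigma}$ have mean at most one. Apply Markov's inequality. ∎

**Lemma 5.2.** Suppose $\mathrm{err}(S)\le3\lambda$. Except with probability $4(n+k)De^{-\lambda}$:

- (a) each $f_j$ mislabels at most $8\lambda L+D$ kept examples;
- (b) at most $\alpha n/4$ examples are not kept.

*Proof.* For each learner $j$ and each pass, apply Claim 5.1 to the steps of that pass with $j\in E_t$. Except with probability $kDe^{-\lambda}$, every such pass with $N=0$ has $\Sigma\le2\lambda$. At most $8\lambda L$ kept examples contribute to this sum. Any other kept example that $f_j$ mislabels was given to learner $j$ earlier. This proves (a). The argument uses only that $p_t$ is fixed before the coins $\xi_{t,j}$ are drawn.

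Except with probability $2nDe^{-\lambda}$, we have $|Z_t|/\sqrt{5\lambda}\le\ln2$ for all $t$, and hence
$$\frac B{2w_t}\le p_t\le\frac{2B}{w_t}.\tag{2}$$
If $p_t<1/(4L)$, then $w_t>2BL$, so $|E_t|>w_t/2$ and $|E_t|p_t>B/4$. Claim 5.1, applied to all trials, gives $\sum_t|E_t|p_t\le2(kD+\lambda)\le4kD$. So there are at most $16kD/B\le\alpha n/4$ such steps. ∎

### 5.2 Stability of Routing

Changing one example changes later loads, which could in turn change every learner. We show that the noise in the rates absorbs this effect.

**Lemma 5.3.** Let $S,S'$ differ only in example $i$, with $\mathrm{err}(S),\mathrm{err}(S')\le3\lambda$. There are probability measures $\mathbb P,\mathbb P'$ and random variables $(U,f),(U',f')$ on one space with the following properties.

Under $\mathbb P$, the pair $(U,f)$ is distributed as $\mathsf{Route}(S)$. Under $\mathbb P'$, the pair $(U',f')$ is distributed as $\mathsf{Route}(S')$. The datasets $U,U'$ always agree outside entry $i$. Finally, on an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-4(n+k)De^{-\lambda}$:

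- (a) both outputs satisfy Lemma 5.2(a) for their respective datasets;
- (b) $f_j\ne f'_j$ for at most $10BD$ indices $j$;
- (c) $d\mathbb P/d\mathbb P'\le e$.

*Proof.* Call a step *ordinary* if it concerns an example other than $i$. An outcome lists all coins $\xi_{t,j}$, the values $g_t$ at ordinary steps, and the values $Z_t$ at the remaining steps. It determines a run on $S$ and a run on $S'$, which we mark with primes.

Under $\mathbb P$, each ordinary $g_t$ is drawn from $\mathcal N(\ln w_t,1/(5\lambda))$ given the past. Under $\mathbb P'$, its mean is $\ln w'_t$ instead. All other variables have their usual laws. This gives the required distributions. The runs share their rates at ordinary steps, so $U$ and $U'$ agree outside entry $i$.

We now work under $\mathbb P$. The argument for Lemma 5.2(a) applies to both runs, which gives (a). We also assume the bound on all the $Z_t$ that gave (2).

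Call a learner *affected* once either run has given it example $i$. By induction on $t$, an unaffected learner has the same history in both runs. In each run, the success probabilities at the $D$ steps of example $i$ sum to at most $2BD$. By Claim 5.1, at most $2(4BD+\lambda)\le10BD$ learners are ever affected. This proves (b).

At an ordinary step, let $a_t$ count the already affected learners in $E_t\cup E'_t$. Then $|w_t-w'_t|\le a_t\le10BD\le w_t/2$. Using $w_t\ge BL$ and (2),
$$(\ln w_t-\ln w'_t)^2\le\frac{4a_t^2}{w_t^2}\le\frac{80D}{LB}\,a_tp_t.$$
Whenever one of these $a_t$ learners has $\xi_{t,j}\le p_t$, it is given an example in at least one run. This happens at most $2D\cdot10BD$ times in total. So Claim 5.1 gives $\sum_ta_tp_t\le42BD^2$.

Put $\theta_t=\sqrt{5\lambda}\,(\ln w_t-\ln w'_t)$. Summing over ordinary steps,
$$\sum_t\theta_t^2\le\frac{16800\lambda D^3}L\le\frac1{8\lambda}.$$
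The log-likelihood ratio is $\ln(d\mathbb P/d\mathbb P')=\sum_t(\theta_tZ_t+\theta_t^2/2)$. Each $\theta_t$ is determined before $Z_t$ is drawn, so $\exp(4\lambda\sum\theta_tZ_t-8\lambda^2\sum\theta_t^2)$ has mean one. Except with probability $e^{-\lambda}$, it follows that
$$\sum_t\theta_tZ_t\le\tfrac14+2\lambda\sum_t\theta_t^2\le\tfrac12.$$
This proves (c). The excluded events have total probability at most $(2kD+2nD+4)e^{-\lambda}$. ∎

### 5.3 Putting the Pieces Together

The learner acts on $S$ as follows.

1. If $\mathrm{err}(S)+\mathrm{Lap}(1)>\lambda$, output a fixed tuple of concepts and stop.
2. Compute $(U,f)=\mathsf{Route}(S)$.
3. Obtain $\nu$ from $U$ by Lemma 2.2. Let $G$ be the graph on $C$ that joins $c,c'$ when $\nu(c\ne c')\le r$.
4. For each $j$, let $\hat c_j\in C$ minimize $\nu(\hat c_j\ne f_j)$, breaking ties in a fixed order. Independently draw $h_j\in C$ with probability proportional to
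$$\exp\Big(-\frac{\ell+\lambda}T\min\{\mathrm{dist}_G(\hat c_j,h_j),T\}\Big).$$

The output is $(h_1,\dots,h_k)$.

Call $\nu$ *accurate* if it satisfies the guarantee of Lemma 2.2 for $U$. For accurate $\nu$ and any $c\in C$,
$$U(f_j\ne c)\le9\lambda L\quad\Longrightarrow\quad\nu(\hat c_j\ne c)\le2\nu(f_j\ne c)\le r/2.\tag{3}$$

**Accuracy.** Let $S$ be labeled by $c_1,\dots,c_k$. Step 1 passes except with probability $e^{-\lambda}$. Assume that Lemma 5.2 holds and that $\nu$ is accurate. Then (3) gives $\mathrm{dist}_G(\hat c_j,c_j)\le1$.

In Step 4, the concept $\hat c_j$ has weight one, and the concepts at distance at least $T$ from it have total weight at most $e^{-\lambda}$. So, except with probability $ke^{-\lambda}$, we have $\mathrm{dist}_G(c_j,h_j)\le T$ for every $j$. Lemma 4.2 and (1) give $\nu(h_j\ne c_j)<mr$, and therefore
$$U(h_j\ne c_j)\le2(mr+\Lambda)\le\alpha n/4.$$
Including the examples that were not kept, $h_j$ has empirical error at most $\alpha/2$.

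By a Chernoff bound, the probability that some concept has empirical error at most $\alpha/2$ but true error above $\alpha$, in some coordinate, is at most $k|C|e^{-\alpha n/8}\le ke^{-\lambda}$. The failure probabilities sum to at most $\beta$.

**Privacy.** Let $S,S'$ be neighbors. If either has $\mathrm{err}>3\lambda$, then each stops at Step 1 except with probability $e^{-\lambda}\le\delta$. So suppose Lemma 5.3 applies.

Fix an outcome in $\mathcal G$ and a measure $\nu$ that is accurate for $U$. Let $c$ be a best concept for coordinate $j$ of $S$. Both $f_j$ and $f'_j$ disagree with $c$ on at most $8\lambda L+D+3\lambda+1\le9\lambda L$ entries of $U$. By (3), their nearest concepts are equal or adjacent in $G$.

The two laws of $h_j$ are therefore $(2(\ell+\lambda)/T,0)$-indistinguishable. They are identical for all but $10BD$ indices $j$. By (1),
$$10BD\cdot\frac{4(\ell+\lambda)^2}{T^2}=\frac{B\Gamma}{8\lambda T^2}\le\frac1{8\lambda}.$$
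By Lemma 2.1, the outputs of Step 4 on $(\nu,f)$ and $(\nu,f')$ are $(1,e^{-\lambda})$-indistinguishable.

Fix an output event, and let $\Phi(U,f)$ be its probability under Steps 3 and 4. Using also the accuracy and privacy of Step 3, we get $\Phi(U,f)\le e^2\Phi(U',f')+5e^{-\lambda}$ on $\mathcal G$. Lemma 5.3(c) then gives
$$\mathbb E_{\mathbb P}\Phi(U,f)\le e^3\,\mathbb E_{\mathbb P'}\Phi(U',f')+5e^{-\lambda}+\mathbb P(\mathcal G^c)\le e^3\,\mathbb E_{\mathbb P'}\Phi(U',f')+\delta.$$
Step 1 is $(1,0)$-private, so the learner is $(4,\delta)$-private. Subsampling, as in Lemma 2.1, completes the proof. ∎

## 6 Tightness of Theorem 3.1

We show that the theorem cannot be simplified in two natural ways. First, a power of $\log|\mathcal X|$ is necessary. The next class has $d\le\log_2(k+1)$ and $\mathrm{CD}(C,k)\le k^{1/3}$. The proof is a standard fingerprinting argument [BUV14, DSSUV15].

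**Theorem 6.1.** Let $C$ consist of the zero function and the $k$ coordinate functions on $\{0,1\}^k$. Every $(1,\frac1{300n})$-private, $(\frac1{10},\frac1{10})$-accurate $k$-learner for $C$ uses $n=\Omega(\sqrt k)$ examples.

*Proof.* Draw $u_j\in[0,1/\sqrt2]$ and $\sigma_j\in\{0,1\}$ uniformly and independently. The coordinates of an example are independent with means $u_j^2$, and the $j$-th target is $\sigma_jx_j$. Let $\bar h_j$ be the mean of $h_j$ on a fresh example whose $j$-th coordinate is reset to $1$. Put
$$a_j=(2\sigma_j-1)(2\bar h_j-1),\qquad\varphi_j(u)=\mathbb E[a_j\mid u_j=u].$$
When $u_j=0$, the input is independent of $\sigma_j$, so $\varphi_j(0)=0$. Accuracy gives $\varphi_j(1/\sqrt2)\ge0.9\cdot0.6-0.1=0.44$.

The scores $s_{ij}=2(x_{ij}-u_j^2)/(u_j(1-u_j^2))$ have conditional mean zero and conditional variance at most $8$. Differentiating the likelihood gives $\varphi_j'(u)=\mathbb E[a_j\sum_is_{ij}\mid u_j=u]$. Integrating, the variables $R_i=\sum_ja_js_{ij}$ satisfy $\sum_i\mathbb ER_i\ge k/2$.

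Define $R'_i$ with the same scores, but with example $i$ replaced by an independent example in the learner's input. Then $\mathbb E(R'_i)^2\le8k$. Since $|R_i|\le\sum_j|s_{ij}|$, privacy gives $\mathbb ER_i\le e\sqrt{8k}+\sqrt8\,k/(300n)$. Summing over $i$ proves the theorem. ∎

Second, the lengths of chains matter, and not only their existence. Taking $p\ge3$ below and applying Theorems 3.1 and 3.2 shows that no formula $\min\{k^{1/3},s(C)\}$ describes the sample complexity up to polylogarithmic factors.

**Theorem 6.2.** For every integer $p\ge1$ there are constants $c>0$ and $p'\in\mathbb N$ such that the following holds for infinitely many $M$. Some binary class $C$ on $M$ points has
$$|C|\le M^{p'},\qquad\mathrm{CD}(C,M^p)\le M^{1-c},\qquad\mathrm{CD}(C,M^{p'})\ge M.$$

*Proof.* Fix a large even $q$. Follow the reflected Gray code from $0^q$ until it reaches $1^q$. This path never repeats a vertex, and it flips each of the first $q/2$ coordinates at least $R=2^{q/2-1}$ times.

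Let $C_0$ consist of both functions on one point. The domain of $C_h$ consists of $q$ *blocks*, each a copy of the domain of $C_{h-1}$. The class $C_h$ has a member for each edge of the path and each $f\in C_{h-1}$. If the edge has direction $i$, this member equals $f$ on block $i$. On every other block it is the constant prescribed by the edge.

Put $M=q^h$. By induction, $|C_h|\le2^{qh+1}$, and $C_h$ contains a walk from the constant $0$ to the constant $1$ that uses at most $2^{qh}$ single-point flips. Hence $\tau_{C_h}(M)\le2^{qh}$, which provides $p'$.

Define $\theta$ by $R^{-\theta}=1-1/q$.

**Claim 6.3.** Suppose $C_h$ contains a $T$-step walk between the two constants in which every step has $\nu$-mass at most $1$. Then $\nu$ has total mass at most $2(q-\frac12)^hT^\theta$.

*Proof.* The case $h=0$ is clear. For $h\ge1$, restricting the walk shows that each block has mass at most $b=2(q-\frac12)^{h-1}T^\theta$. If some block has mass at most $1\le b/2$, we are done.

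Otherwise, no step takes a block from one constant to the other. Associate each member of $C_h$ with a vertex of the path if all its blocks are constant, and with its edge if not. Consecutive members of the walk then have intersecting faces of the cube. Since the path never repeats a vertex, the walk visits every edge, and its first visits occur in order.

Consecutive edges have different directions. So each of the first $q/2$ blocks alternates between the constants at least $R$ times, and one alternation takes at most $T/R$ steps. By induction, these blocks have mass at most $(1-1/q)b$ each. The total mass is at most $(q-\frac12)b$. ∎

Now take any $m$-chain of length $T\le M^p$. Each concept is nonconstant on at most one sub-block at each depth. Hence $\{c_0\ne c_T\}$ is a union of at most $2qh$ sub-blocks on which both endpoints are constant. Applying the claim to each of them, with $\nu=m\mu$, gives
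$$m\le4qh\,(q-\tfrac12)^hM^{p\theta}.$$
Since $\theta=O(1/q^2)$, a large enough $q$ ensures $M^{p\theta}\le e^{h/(4q)}$. Then $m\le4qhMe^{-h/(4q)}$. For large $h$ this is at most $M^{1-c}$, with $c=1/(5q\ln q)$. ∎

## 7 Reverse Direction

We now show that every short chain is an obstacle to private multi-learning.

**Theorem 7.1.** Suppose $C$ has an $m$-chain of length $T$, and $1\le n\le m/1000$. If $C$ has a $(1,\frac1{300n})$-private, $(\frac14,\frac14)$-accurate $k$-learner using $n$ examples, then
$$k<10^6\,nT^2\ln(300n)\ln(T+1).$$

*Proof.* Suppose not. Let the chain be $c_0,\dots,c_T,\mu$, and put $A_t=\{c_{t-1}\ne c_t\}$. We may assume that $\mu$ has at most $T+1$ atoms. Indeed, keep one point of $\{c_0\ne c_T\}$ for each pattern of membership in the sets $A_t$. Then take a vertex of the polytope of distributions satisfying the $T$ constraints $\mu(A_t)\le1/m$.

Form a list of $3T$ concepts: $T$ copies of $c_0$, then $c_1,\dots,c_T$, then $T$ more copies of $c_T$. Choose the targets by independent uniform indices $J_1,\dots,J_k$ into this list. Draw $X\sim\mu^n$. Let $O$ be the learner's output, restricted to the support of $\mu$.

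**Choosing a coordinate.** For each $i$, the chain rule for mutual information gives
$$\sum_jI(J_j;X_i\mid X_{-i},O,J_{<j})\le H(X_i)\le\ln(T+1).$$
So we can fix $j$ such that $W=(O,J_{<j})$ satisfies
$$\frac1n\sum_iI(J_j;X_i\mid X_{-i},W)\le\frac{\ln(T+1)}k.\tag{4}$$
Let $\pi(x,w)$ be the law of $J_j$ given $X=x$ and $W=w$. Define $g(x,w)\in\mathbb R^T$ by $g_t=\sqrt{\pi_{T+t}}-\sqrt{\pi_{T+t-1}}$.

Indices whose concepts agree on all entries of $x$ produce the same input to the learner, so they have equal posterior probability. Thus $\pi$ is constant on each run of repeated concepts, and
$$g_t(x,w)=0\quad\text{whenever no entry of }x\text{ lies in }A_t.\tag{5}$$

**Resampling changes $g$ little.** Keep $W$ fixed and start from $X^0=X$. To obtain $X^{a+1}$ from $X^a$, choose a uniform position $i$ and redraw that entry from its conditional law given the other entries and $W$. Write $g^a=g(X^a,W)$.

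Given $i$, $X_{-i}$ and $W$, the old and new entries are independent and identically distributed. Let $\bar\pi$ be the law of $J_j$ given $(X_{-i},W)$. Using $\|\sqrt\pi-\sqrt{\bar\pi}\|_2^2\le\mathrm{KL}(\pi\|\bar\pi)$ and (4),
$$\mathbb E\|g^1-g^0\|_2^2\le4\,\mathbb E\big\|\sqrt{\pi(X^1,W)}-\sqrt{\pi(X^0,W)}\big\|_2^2\le8\,\mathbb E\big\|\sqrt{\pi(X,W)}-\sqrt{\bar\pi}\big\|_2^2\le\frac{8\ln(T+1)}k.$$

The process is stationary. Its transition operator $P$ is an average of orthogonal projections, so it is self-adjoint with spectrum in $[0,1]$. We have $\mathbb E\|g^s-g^0\|_2^2=2\langle g,(I-P^s)g\rangle$, and $1-z^s\le s(1-z)$ on $[0,1]$. For $s=\lceil n\ln(300n)\rceil$, our assumption on $k$ therefore gives
$$\mathbb E\|g^s-g^0\|_2^2\le\frac{8s\ln(T+1)}k\le\frac1{60000\,T^2}.\tag{6}$$

**Resampling erases most of $g$.** Let $Q_i$ be the law of $X_i$ given $(X_{-i},W)$. Fix the targets and $X_{-i}$, apply privacy, and average. This shows that, for every point $x$ and every event $E$ determined by $(X_{-i},W)$,
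$$\Pr[E\mid X_i=x]\le e\Pr[E]+\frac1{300n}.$$
Take $E=\{Q_i(x)>e\mu(x)\}$, multiply by $\mu(x)$, and sum over $x$. By Bayes' rule,
$$\mathbb E\sum_x(Q_i(x)-e\mu(x))_+\le\frac1{300n}.\tag{7}$$

Before resampling, draw an index $t^*$ with probability proportional to $(g^0_t)^2$, or arbitrarily if $g^0=0$. Except with probability $ne^{-s/n}\le1/300$, every position is redrawn in the $s$ steps. Condition on such a sequence of positions. Each update still preserves the law of $(X,W)$.

By (7), the last value drawn at any one position lies in $A_{t^*}$ with probability at most $e/m+1/(300n)$. Hence
$$\Pr[X^s\text{ has an entry in }A_{t^*}]\le\frac1{300}+\frac{en}m+\frac1{300}\le\frac1{100}.$$
By (5) and Markov's inequality, with probability at least $0.98$ the vector $g^s$ vanishes on coordinates that carry at least half of $\|g^0\|_2^2$. In that case $\|g^0\|_2^2\le2\|g^s-g^0\|_2^2$. Together with (6), this gives $\|g^0\|_2^2\le1/(300T^2)$ with probability at least $0.97$.

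**The learner fails.** On this event $\|g^0\|_1\le0.1/\sqrt{3T}$. Some entry of $\sqrt\pi$ is at least $1/\sqrt{3T}$, so every entry is at least $0.9/\sqrt{3T}$. Each of $c_0$ and $c_T$ therefore has posterior probability at least $0.27$ of being the $j$-th target.

The hypothesis $h_j$ is determined by $W$. Since $\mu(c_0\ne c_T)=1$, it has error at least $1/2$ against one of these two concepts. So the learner fails with probability at least $0.97\cdot0.27>1/4$, a contradiction. ∎

*Proof of Theorem 3.2.* Take $m=\mathrm{CD}(C,k)$ and $T=\tau_C(m)$, so that $mT^2\le k$. If $n>m/1000$, we are done. Otherwise $300n\le k$ and $T\le k$, so Theorem 7.1 gives $m<10^6n\ln^2(k+1)$. ∎

## 8 Unboundedly Many Concepts

In this section we prove Theorem 3.3. Write $\kappa=\kappa(C)$.

**Lemma 8.1.** The family $\Delta(C)$ has Littlestone dimension at most $12d\ln(2|\mathcal Y|^2)$. Consequently $d^*$ is finite. Moreover, $\kappa<2^{d^*+1}$.

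*Proof.* Consider the functions $x\mapsto(f(x),g(x),\mathbf 1[f(x)\ne g(x)])$ for $f,g\in C$. Two copies of the Standard Optimal Algorithm learn this class with at most $2d$ mistakes. Encode its labels as integers below $2|\mathcal Y|^2$, with the indicator as the last bit. Theorem 2.4 gives the first statement.

Now take an $m$-chain and any set $F$. As $t$ increases, $\mu(F\cap\{c_t\ne c_0\})$ moves from $0$ to $\mu(F)$ in steps of size at most $1/m$. So some member of $\Delta(C)$ splits $F$ into two parts, each of mass at least $(\mu(F)-1/m)/2$.

Start from $\mathcal X$ and split every part for $s$ rounds. Each resulting part has mass at least $(1+1/m)2^{-s}-1/m$, which is positive when $2^s\le m$. The splits then form a tree shattered by the dual class. Hence $d^*\ge\lfloor\log_2m\rfloor$. ∎

*Proof of Theorem 3.3.* The converse follows from Theorem 7.1 with $m=\kappa$ and $k\to\infty$.

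For the upper bound, put $\gamma=\alpha/(8(\kappa+1))$. Let $b$ be a sufficiently large polynomial in the parameters of the theorem. Run the algorithm of Lemma 2.5 for $\Delta(C)$ on $b$ disjoint batches, with error $\gamma$, privacy $(\epsilon/2,\delta/2)$ and failure probability $\beta/(4b)$. Average the estimates. This step uses $n=bn_0$ examples and is $(\epsilon/2,\delta/2)$-private. Except with probability $\beta/4$, it estimates every empirical distance within $\gamma$.

Join two concepts if their estimated distance is at most $2\gamma$, and fix a representative of each connected component. If there is only one component, output its representative in every coordinate.

Otherwise, score each component in coordinate $j$ by the fewest errors made by any of its members. Let $\mathrm{gap}(S)$ be the minimum, over $j$, of the difference between the two lowest scores. Following propose-test-release [DL09], check whether
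$$\mathrm{gap}(S)+\mathrm{Lap}(4/\epsilon)>2+(4/\epsilon)\ln(2/\delta).$$
If so, output the representative of the best component in each coordinate. If not, output a fixed tuple of concepts.

Given the graph, the gap differs by at most $2$ between neighbors. If two neighbors have different best components in some coordinate, then both gaps are at most $2$, and each test passes with probability at most $\delta/2$. So this stage is $(\epsilon/2,\delta/2)$-private for every $k$.

Now suppose the estimates are accurate and $S$ is labeled by $c_1,\dots,c_k$. Every concept within empirical distance $\gamma$ of $c_j$ lies in the component of $c_j$. Hence $\mathrm{gap}(S)>\gamma n$, and for our choice of $b$ the test passes except with probability $\beta/4$.

Every edge has empirical length at most $3\gamma$, and $\tau_C(\kappa+1)=\infty$. By Lemma 4.2, each output hypothesis therefore has empirical error below $3\gamma(\kappa+1)\le\alpha/2$.

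Finally, the VC dimension of $\Delta(C)$ is at most its Littlestone dimension. By the standard generalization bound [BEHW89] and our choice of $b$, except with probability $\beta/4$ every set in $\Delta(C)$ of empirical mass at most $\alpha/2$ has true mass at most $\alpha$. None of these bounds depends on $k$. ∎
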